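# The Price of Determinism against Budgeted Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $n$-expert game against an adversary with a monotone budget, a random playout attains the minimax value. We determine how much more a deterministic player must pay when he sees the budget through $Q$ membership queries and computation is free. Consider budgets of value at most $L$, where $L/\ln^2 n\to\infty$, and let $n+L\le Q=\exp(n^{\theta+o(1)})$ with $0\le\theta<1$. The optimal worst-case excess over the minimax value is

$$(1+o(1))\sqrt{\frac{8(1-\theta)}{2-\theta}\,L\ln n}.$$

Reducing the excess to $1$ takes $(\Omega(\sqrt L))^{n-1}$ queries. The lower bounds extend to players with few random bits.

## 1 Introduction

Suppose that $n$ candles are burning, with $n$ even. In each round a Player spreads one dollar over them. An Adversary then blows at one candle, lit or not, and collects the money placed on it. A referee holds a list of sets of candles and stops the game once no listed set is fully lit. The Player cannot see the list, but he may ask whether a hypothetical configuration would end the game.

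Abernethy and Warmuth [2] showed that such questions suffice for perfect play. The Player imagines blowing at random candles until the referee would stop him, and puts his dollar on the last one.

Now take away his coins and allow him $Q$ questions. Let the referee answer "continue" whenever half the candles are lit. By always choosing the best-funded candle, the Adversary collects at least $1/2$ in $n/2$ rounds. The referee then reveals a list consisting only of the sets he approved and the set still lit. As Section 4 shows, the value of the game for this list is $O(\ln(Q+2)/n)$.

We determine the corresponding loss for general monotone budgets. Let $\mathrm{Exc}(n,L,Q)$ be the least excess over the minimax value that a deterministic Player with $Q$ queries can guarantee on all budgets of value at most $L$. Our main result is that, for large $n$, $L\ge1$ and $n+L\le Q\le e^n$,

$$\mathrm{Exc}(n,L,Q)=\sqrt{8L\,\frac{\ln n\,\ln(n/\ln Q)}{\ln n+\ln(n/\ln Q)}}\ \pm\ O\!\left(\sqrt L+\ln^{3/2}n\right).$$

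For $\ln^2n\ll L\le\mathrm{poly}(n)$, polynomially many queries therefore leave an excess of $(2+o(1))\sqrt{L\ln n}$. The same excess is achievable with $O(\ln n)$ queries, and the constant $2$ improves only when $\ln Q$ becomes a power of $n$. For $Q\ge C^n$ and $L\le e^n$, we show that the excess has order $\sqrt L\,Q^{-1/n}$, up to an additive $O(\ln n)$.

We work with the identity payoff matrix. The lower bounds thus apply to any method covering the inverse-nonnegative games of [2]. The upper bounds count queries and make no claim about running time.

### 1.1 Playouts and Derandomization

The random-walk strategy was found by Abernethy, Warmuth and Yellin [1] for a bound on the loss of the best expert. It was extended to all monotone budgets in [2], and playouts later became a general tool in online learning [13]. For the best-expert budget, deterministic methods are already good: Hedge has regret at most $\sqrt{2k\ln n}+\ln n$ when some expert loses at most $k$ [7]. For general budgets, our result shows that determinism can cost $\sqrt2$ times this entire regret.

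The first open problem in [2] concerns the hardness of computing the playout distribution exactly. One answer is implicit in earlier work. For the budget "the experts hit so far have total weight below a quota", the initial distribution is the Shapley–Shubik index, which is #P-hard to compute [5]. This leaves open how well one can play without computing or sampling that distribution. We know of no earlier lower bound for this question.

The closest techniques come from volume computation and numerical integration. Shrinking a set to the hull of the accepted queries is the method of Elekes [6]. Hinrichs, Novak and Woźniakowski [10] use its monotone version to show that deterministic integration of monotone functions needs exponentially many queries. The candle example is an instance of their argument, and the rate $Q^{-1/n}$ parallels a result of Papageorgiou [12]. Hart and Nisan [8] separate deterministic from randomized queries for correlated equilibria. Limited randomness in repeated games is studied in [11], where coins serve to conceal actions. Here the Player is charged his expected loss, so coins serve only to compute.

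The main new ingredient is a division of the game into two phases. The optimal Player first plays essentially blind. He spends his queries when a specific fraction of the game has passed, and the matching Adversary changes his way of answering at the same fraction. The blind phase is in the spirit of the quantile guarantees of Chaudhuri, Freund and Hsu [4].

## 2 Setting

### 2.1 Budgets behind an Oracle

There are $n\ge2$ experts, and a *state* $\mathbf s\in\mathbb N_0^n$ records their losses. Vectors are compared coordinatewise. We write ${\downarrow}S$ and ${\uparrow}S$ for the states below and above some member of $S$. A *budget* is a set $D={\downarrow}D$ with $\mathbf 0\in D\ne\mathbb N_0^n$. In the notation of [2], $D=\{\mathbf s:\delta(\mathbf s)=1\}$.

Play starts at $\mathbf 0$. In each round the Player chooses a distribution $\mathbf w$ and the Adversary chooses an expert $i$. The Player pays $w_i$, and the state increases by $\mathbf e_i$. The game ends when the state leaves $D$. The last round is paid for, as in the proof of [2, Theorem 3.1].

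Let $N(t)$ consist of $n$ independent Poisson processes of rate one, and let $\tau$ be its exit time from $D$. This is the uniform random walk, run at $n$ steps per unit time. Let $V_D(\mathbf s)$ be the expected exit time when the walk starts at $\mathbf s$.

**Theorem 2.1** (From [2], Theorem 3.1, for the identity matrix). *The minimax value is $V(D)=\mathbb E\tau$. For $\mathbf s\in D$, the numbers $w_i(\mathbf s)=V_D(\mathbf s)-V_D(\mathbf s+\mathbf e_i)$ form a distribution. This strategy pays at most $V(D)$ on every sequence, and exactly $V(D)$ on every sequence that leaves $D$.*

We put $V(\emptyset)=0$. A *query* asks whether a state belongs to $D$. A *deterministic Player* maps each history of moves and answers to his next query or distribution. His *cost* on $D$ is the supremum of his payment over all move sequences. Define

$$\mathrm{Exc}(n,L,Q):=\inf_{\text{Players}}\ \sup_{D:\,V(D)\le L}\big(\mathrm{cost}(D)-V(D)\big),$$

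where the Players are deterministic and make at most $Q$ queries in total whenever $V(D)\le L$.

All constants, including those in $O(\cdot)$, are absolute. Throughout, $A:=\sqrt{2\ln n}>1$.

### 2.2 Properties of the Random Walk

The variance bound for $\tau$ in the next proof is an instance of an argument of Aldous [3, Lemma 1].

**Lemma 2.1.** *Let $D$ be a budget and $V=V(D)$.*

*(a) If a Player faces the jumps of $N$ up to time $T$, without stopping, his payment has mean $T$ and variance at most $T$.*

*(b) If $\Pr(N(t)\in D)\le1/2$, then $V\le t+2\sqrt V$, and hence $\sqrt V\le\sqrt t+2$.*

*(c) $\Pr(N(V+4\sqrt V)\in D)\le1/16$.*

*Proof.* Let $W_t$ be the payment up to time $t$. Since $\sum_iw_i=1$, the process $W_t-t$ is a martingale with predictable variation $\int_0^t\sum_iw_i^2\le t$. This gives (a). The strategy of Theorem 2.1 has $W_\tau=V$, so stopping at $\tau$ gives $\mathbb E(V-\tau)^2\le\mathbb E\tau=V$. Chebyshev's inequality gives (b) and (c). □

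Let $\Phi$ be the standard normal distribution function, and let $\Psi=1-\Phi$. Let $F_t$ be the Poisson distribution function with mean $t$, and define

$$q_t(g):=\min\{k\in\mathbb N_0:F_t(k)\ge\Phi(g)\}.$$

This function is nondecreasing in $g$. Applied coordinatewise to a standard Gaussian vector, it produces a copy of $N(t)$. We need a coupling bound of Tusnády type.

**Lemma 2.2.** *For all $t\ge0$ and $g\in\mathbb R$, we have $-1\le q_t(g)-t-g\sqrt t\le1+g^2/4$.*

*Proof.* The case $t=0$ is trivial. Otherwise put $\gamma(x)=\operatorname{sgn}(x-t)\sqrt{2(x\ln(x/t)-x+t)}$. The Poisson limit of the binomial inequalities of Serov and Zubkov [14] states that

$$F_t(k-1)\le\Phi(\gamma(k))\le F_t(k)\qquad(k\ge1).$$

Integrating $2(1-\sqrt{t/x})\le\ln(x/t)\le x/t-1$ from $t$ shows that

$$2(\sqrt x-\sqrt t)\le\gamma(x)\le(x-t)/\sqrt t.$$

Let $k=q_t(g)$. Then $g\le\gamma(k+1)$, which gives the lower bound. If $k\ge2$, then $g>\gamma(k-1)$, so $k\le1+(\sqrt t+g/2)^2$. This also holds for $k\le1$. □

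**Lemma 2.3.** *Let $d$ be the least integer with $d\mathbf 1\notin D$. Then $|\sqrt{V(D)}-\sqrt d|\le6A$.*

*Proof.* With probability at least $1-e^{-2}$, all coordinates of a standard Gaussian vector have absolute value at most $A+2$. By Lemma 2.2, all coordinates of $N(t)$ are then within $3A\sqrt t+4A^2$ of $t$.

For $\sqrt t=\sqrt d+4A$ they are all at least $d$, so Lemma 2.1(b) gives $\sqrt V\le\sqrt d+6A$. For $t=V+4\sqrt V$, Lemma 2.1(c) shows that some coordinate is at least $d$ with probability at least $15/16$. Hence $d\le(\sqrt t+2A)^2$, and $\sqrt d\le\sqrt V+4A$. □

## 3 Optimal deterministic play

In 3.1 and 3.2 we prove matching bounds for $e\le Q\le e^n$. Larger $Q$ is treated in 3.3. The first two parts share the parameters

$$r:=\ln Q,\qquad a:=\sqrt{2\ln(n/r)},\qquad u:=\frac{2aA}{\sqrt{a^2+A^2}},$$

$$\rho:=\frac{A^2-a^2}{A^2+a^2},\qquad \sigma:=\sqrt{1-\rho^2},\qquad \mathbf v_\pm:=(\sigma,1\pm\rho).$$

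Since $\|\mathbf v_\pm\|^2=2\pm2\rho$, we have

$$a\|\mathbf v_+\|=A\|\mathbf v_-\|=u,\qquad\|\mathbf v_\pm\|\le2,\qquad u\le\min(2a,\sqrt2A).\tag{1}$$

The two phases take fractions $\sigma^2$ and $\rho^2$ of the game. An expert's normalized fluctuations in the two phases form an approximately Gaussian point in the plane. About $r$ such points fall outside the disc of radius $a$, and about one falls outside the disc of radius $A$. Queries can keep track of the experts between the two circles. Each circle causes an error, and (1) says that our choice of $\rho$ makes the errors equal.

### 3.1 The Lower Bound

Fix $L\ge1$ and a large constant $C_1\ge14$. Put

$$T:=L+u\sqrt L-C_1(\sqrt L+A^2),\qquad t_0:=L-2\sqrt L,\qquad t_1:=\sigma^2T,\qquad t_2:=\rho^2T.$$

Assume for now that $T>L$. By (1), this implies $u>14$, $a>4$, $\sqrt L>9A$ and $T\le2L$. Define

$$(x_1,h_1):=(a-4)\frac{\mathbf v_+}{\|\mathbf v_+\|},\qquad m_1:=\left\lceil\frac{5r}{\Psi(h_1)}\right\rceil,\qquad k_1:=q_{t_1}(-x_1)+q_{t_2}(-h_1),$$

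$$(x_2,h_2):=(A-4)\frac{\mathbf v_-}{\|\mathbf v_-\|},\qquad m_2:=\left\lceil\frac{5}{\Psi(h_2)}\right\rceil,\qquad k_2:=q_{t_1}(-x_2)+q_{t_2}(h_2+4).$$

**Lemma 3.1.** *If $C_1$ is large enough, then for $j=1,2$,*

$$n\Psi(x_j)\ge64m_j\qquad\text{and}\qquad k_j<q_{t_0}(h_j).$$

*Proof.* Recall that $\Psi(x)\ge e^{-x^2/2}/(\sqrt{2\pi}(1+x))$ for $x\ge0$. So if $(x,h)$ is nonnegative and has length $b$, then

$$\Psi(x)\Psi(h)\ge\frac{e^{-b^2/2}}{2\pi(1+b)^2}\ge400\,e^{-(b+4)^2/2}.$$

Thus $n\Psi(x_1)\Psi(h_1)\ge400r$ and $n\Psi(x_2)\Psi(h_2)\ge400$. The first claim follows because $m_1\Psi(h_1)\le6r$ and $m_2\Psi(h_2)\le6$.

By (1), both $\sigma x_1+(1+\rho)h_1$ and $\sigma x_2+(1-\rho)h_2$ are at least $u-8$. Lemma 2.2 therefore gives

$$k_j\le T+h_j\sqrt T-(u-12)\sqrt T+O(A^2).$$

We have $h_j\le A$, $\sqrt T\ge\sqrt L$ and $\sqrt T-\sqrt{t_0}\le(T-t_0)/\sqrt L\le4A$. Hence

$$k_j\le t_0+h_j\sqrt{t_0}+14\sqrt L+O(A^2)-C_1(\sqrt L+A^2),$$

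with the implied constant independent of $C_1$. For large $C_1$, this is less than $t_0+h_j\sqrt{t_0}-1\le q_{t_0}(h_j)$. □

**Theorem 3.1.** *Let $L\ge1$ and $e\le Q\le e^n$. Suppose that a deterministic Player makes at most $Q$ queries in the first $8nL$ rounds whenever the budget has value at most $L$. Then there are a budget $D$ with $V(D)\le L$ and a sequence of at most $8nL$ moves on which he pays at least*

$$L+u\sqrt L-O(\sqrt L+\ln n).$$

*Proof.* If $T\le L$, use the budget that ends the game after $\lfloor nL\rfloor$ rounds. Its value is at most $L$, and choosing a heaviest expert in each round collects at least $L-1/2$. So assume $T>L$.

Modify the Player so that, instead of ever exceeding $Q$ queries, he plays uniformly from then on. This does not affect the first $8nL$ rounds on budgets of value at most $L$. Let the moves be the jumps of $N$ on $[0,T]$. The queries for each round are asked immediately after the preceding jump.

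*The answers.* Up to time $t_1$, answer according to

$$B_1:=\{\mathbf s:\text{at least }m_1\text{ coordinates of }\mathbf s\text{ are at most }k_1\}.$$

Let $\mathrm{Yes}$ and $\mathrm{No}$ be the queries accepted and rejected in this phase. At time $t_1$, select

- a set $S_1$ of $2m_1$ experts with $N_i(t_1)\le q_{t_1}(-x_1)$;
- a set $S_2$ of $m_2$ experts with $N_i(t_1)\le q_{t_1}(-x_2)$.

The sets may overlap. The number of candidates for $S_j$ is binomial with mean at least $64m_j$. By Chebyshev's inequality, each selection fails with probability at most $1/16$. If one fails, keep answering by $B_1$. Otherwise put

$$B_2:=\{\mathbf s:s_i\le k_2\text{ for all }i\in S_2\},\qquad D:={\downarrow}\mathrm{Yes}\ \cup\ (B_2\setminus{\uparrow}\mathrm{No}),$$

and answer all later queries by $D$. This set is closed downwards. It agrees with the earlier answers because ${\downarrow}\mathrm{Yes}\subseteq B_1$.

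*The walk stays in $D$.* Condition on a history up to $t_1$ in which both selections succeed. A query $\mathbf z\in\mathrm{No}$ has $z_i>k_1$ for at least $m_1$ experts $i\in S_1$. Independently, each of these gains at most $q_{t_2}(-h_1)$ in the second phase with probability at least $\Psi(h_1)$. If one does, then $N_i(T)\le k_1<z_i$. Hence

$$\Pr(N(T)\in{\uparrow}\mathrm{No})\le Qe^{-m_1\Psi(h_1)}\le e^{-4}.$$

Since $\Psi(h+4)\le e^{-8}\Psi(h)$ for $h\ge0$, we also have

$$\Pr(N(T)\notin B_2)\le m_2\Psi(h_2+4)\le6e^{-8}.$$

Now remove the conditioning. By Lemma 2.1(a), the payment is below $T-4\sqrt T$ with probability at most $1/16$. There are more than $4nT$ jumps with probability at most $1/4$. All these failure probabilities sum to less than one, so we may fix an outcome with no failure.

For this outcome $N(T)\in D$, so the whole move sequence is legal for $D$. Against this fixed budget and sequence, the Player receives the answers above. He pays at least $T-4\sqrt T$ in at most $8nL$ rounds.

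*The value of $D$ is small.* Let $N'$ be a fresh walk. By Lemma 3.1, each coordinate of $N'(t_0)$ exceeds $k_j$ with probability at least $\Psi(h_j)$. Every member of $\mathrm{Yes}$ has $m_1$ coordinates that are at most $k_1$. Therefore

$$\Pr(N'(t_0)\in D)\le Qe^{-m_1\Psi(h_1)}+e^{-m_2\Psi(h_2)}\le e^{-4}+e^{-5}<\tfrac12.$$

So $D$ is a budget, and Lemma 2.1(b) gives $V(D)-2\sqrt{V(D)}\le L-2\sqrt L$. As $x-2\sqrt x$ increases on $[1,\infty)$, we conclude that $V(D)\le L$. □

### 3.2 A Matching Player

The Player rounds the second-phase fluctuation of each ordinary expert down to a single default value. Only unusual experts are described accurately. Put $a'=a+5$ and $A'=A+5$, and define

$$R(x,y):=\begin{cases}-\sqrt{a'^2-x^2}&\text{if }x^2+y^2\le a'^2,\\ \lfloor y\rfloor&\text{otherwise.}\end{cases}$$

**Lemma 3.2.** *We always have $R(x,y)\le y$. If $x^2+y^2\le A'^2$, then*

$$\sigma x+\rho R(x,y)\ge y-u-11.$$

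*Proof.* Inside the disc of radius $a'$, write $h=\sqrt{a'^2-x^2}\ge|y|$. Then $R=-h\le y$, and (1) gives

$$y-\sigma x-\rho R\le\sigma|x|+(1+\rho)h\le a'\|\mathbf v_+\|\le u+10.$$

Outside that disc, $y-1\le R\le y$, so

$$y-\sigma x-\rho R\le-\sigma x+(1-\rho)y+1\le A'\|\mathbf v_-\|+1\le u+11.\qquad\square$$

Let $\kappa(x,y)=0$ inside the disc of radius $a'$. Outside it, let $\kappa(x,y)\ge1$ be the position of $\lfloor y\rfloor$ in the list $0,-1,1,-2,2,\dots$. Call a pair $\mathbf x,\mathbf y\in\mathbb R^n$ *regular* if

$$x_i^2+y_i^2\le A'^2\ \text{ for all }i,\qquad\sum_i\kappa(x_i,y_i)\le M:=100\,a'ne^{-a'^2/2}.$$

Let $X,Y$ be independent standard Gaussian vectors. Call $\mathbf x$ *good* if $(\mathbf x,Y)$ is regular with probability at least $3/4$. The *patterns* of $\mathbf x$ are the vectors $(R(x_i,y_i))_{i\le n}$ with $(\mathbf x,\mathbf y)$ regular.

**Lemma 3.3.** *The vector $X$ is good with probability at least $3/4$. Every $\mathbf x$ has at most $Q$ patterns.*

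*Proof.* The length of $(X_i,Y_i)$ exceeds $b$ with probability $e^{-b^2/2}$. So some length exceeds $A'$ with probability at most $e^{-25/2}$. Since $\kappa(x,y)\le2|y|+2$,

$$\mathbb E\kappa(X_i,Y_i)\le(2a'+2+2/a')e^{-a'^2/2}\le3a'e^{-a'^2/2}.$$

By Markov's inequality, $(X,Y)$ is irregular with probability less than $1/16$. A second application gives the first claim.

Given $\mathbf x$, a pattern is determined by the numbers $\kappa(x_i,y_i)$. For $0<\beta<1$, there are at most $\beta^{-M}(1-\beta)^{-n}$ vectors in $\mathbb N_0^n$ with sum at most $M$. For $\beta=e^{-a'^2/2}$, the logarithm of this bound is at most

$$n\beta(50a'^3+2)=r\,e^{-5a-25/2}\big(50(a+5)^3+2\big)\le r.\qquad\square$$

Below, $\lceil\cdot\rceil_+$ rounds each coordinate up to a nonnegative integer. Each search uses doubling followed by bisection. A phase is skipped if its budget is empty.

---

**Algorithm 1** TwoPhase

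1. Find the least $d$ with $d\mathbf 1\notin D$. Set $\ell:=\max(0,\sqrt d-6A)^2$ and $t_1:=\sigma^2\ell$.
2. Let $D_1$ be the complement of ${\uparrow}\{q_{t_1}(\mathbf x):\mathbf x\text{ good}\}$. Play the minimax strategy for $D_1$ until the state leaves $D_1$.
3. Choose a good $\mathbf x$ such that $\mathbf z:=q_{t_1}(\mathbf x)$ lies below the current state.
4. For each pattern $\mathbf p$ of $\mathbf x$, find the least integer $j\ge0$ such that $\mathbf b_{\mathbf p}:=\lceil j\mathbf 1+\rho\sqrt\ell\,\mathbf p\rceil_+$ satisfies $\mathbf z+\mathbf b_{\mathbf p}\notin D$.
5. Let $D_2$ be the complement of ${\uparrow}\{\mathbf b_{\mathbf p}\}$. Play the minimax strategy for $D_2$, counting losses afresh from zero.

---

**Theorem 3.2.** *Let $e\le Q\le e^n$. On every budget $D$, without knowing $V=V(D)$, Algorithm 1 makes $O(Q\ln(n+V))$ queries and has cost at most*

$$V+u\sqrt V+O(\sqrt V+\ln^{3/2}n).$$

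*Proof.* Lemma 2.3 gives $\sqrt V-12A\le\sqrt\ell\le\sqrt V$. Pattern entries have absolute value at most $A+6$, so every search ends at a number of size $O(V+A^2)$. Only steps 1 and 4 make queries, and Lemma 3.3 gives the query bound.

If the second-phase losses leave $D_2$, the true state lies above some $\mathbf z+\mathbf b_{\mathbf p}$ and the game is over. The cost is therefore at most $V(D_1)+V(D_2)$. Lemmas 3.3 and 2.1(b) give $V(D_1)\le(\sqrt{t_1}+2)^2$. It remains to bound $V(D_2)$ for an arbitrary good $\mathbf x$.

Put $t_0=V+4\sqrt V$. Let $\mathcal E$ be the event that $(\mathbf x,Y)$ is regular and $q_{t_0}(Y)\notin D$. By Lemma 2.1(c), $\Pr(\mathcal E)\ge3/4-1/16>1/2$. Work on $\mathcal E$, and let $\mathbf p$ be the pattern of $(\mathbf x,Y)$. We use the same $Y$ to generate both a walk for the whole game and a walk for the second phase.

*The search for $\mathbf p$ ends early.* By Lemmas 2.2 and 3.2,

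$$z_i+j+\rho\sqrt\ell\,p_i\ \ge\ t_1-1+j+\sqrt\ell\,(Y_i-u-11).$$

Both $|Y_i|$ and $\sqrt{t_0}-\sqrt\ell$ are $O(A)$, so Lemma 2.2 also gives

$$q_{t_0}(Y_i)\le t_0+\sqrt\ell\,Y_i+O(A^2).$$

For a large constant $C_2$, define the nonrandom integer

$$j^*:=\left\lceil t_0-t_1+(u+11)\sqrt\ell+C_2A^2\right\rceil.$$

The state tested in step 4 at $j=j^*$ lies above $q_{t_0}(Y)$, so it is outside $D$. Consequently

$$\mathbf b_{\mathbf p}\le\lceil j^*\mathbf 1+\rho\sqrt\ell\,\mathbf p\rceil_+.\tag{2}$$

*The second-phase walk passes $\mathbf b_{\mathbf p}$.* Put $E=C_3(\sqrt V+A^3)$ and $t_2=j^*+E$. Since $0\le j^*-\rho^2\ell=O(A\sqrt V+A^2)$,

$$0\le\sqrt{t_2}-\rho\sqrt\ell\le\sqrt{t_2-\rho^2\ell}\le\sqrt E+O(A^{1/2}V^{1/4}+A).$$

Multiply by $|Y_i|=O(A)$ and apply the arithmetic–geometric mean inequality. For large $C_3$, this gives

$$(\sqrt{t_2}-\rho\sqrt\ell)\,|Y_i|\le E/2+O(\sqrt V+A^3)\le E-1.$$

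Using Lemma 2.2 and $Y_i\ge p_i$, we obtain

$$q_{t_2}(Y_i)\ge t_2+\sqrt{t_2}\,Y_i-1\ge j^*+\rho\sqrt\ell\,p_i.$$

The left side is a nonnegative integer, so (2) implies $q_{t_2}(Y)\ge\mathbf b_{\mathbf p}$.

Thus $\Pr(N(t_2)\in D_2)<1/2$, and $V(D_2)\le(\sqrt{t_2}+2)^2$. Finally, $t_1+t_2\le V+u\sqrt V+O(\sqrt V+A^3)$ and $\sqrt{t_1}+\sqrt{t_2}=O(\sqrt V+A^{3/2})$. □

Together, the two theorems give our main result.

**Corollary 3.1.** *For all sufficiently large $n$, all $L\ge1$ and $n+L\le Q\le e^n$,*

$$\big|\mathrm{Exc}(n,L,Q)-u\sqrt L\big|=O(\sqrt L+\ln^{3/2}n).$$

*Proof.* The lower bound is Theorem 3.1. For the upper bound, run Algorithm 1 with $\sqrt Q$ in place of $Q$. It makes $O(\sqrt Q\ln Q)\le Q$ queries. The substitution increases $a$ by at most $\sqrt{2\ln2}$, and hence $u$ by at most $3$, because $0\le\partial u/\partial a\le2$. □

For $\ln Q=n^{\theta+o(1)}$ we have $u^2=\big(\tfrac{8(1-\theta)}{2-\theta}+o(1)\big)\ln n$, which is the formula in the abstract.

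### 3.3 More Than $e^n$ Queries

Beyond this point, rounding to a grid is optimal up to constant factors and an additive $O(\ln n)$, provided $L\le e^n$.

**Theorem 3.3.** *For all $L,Q\ge1$,*

$$\mathrm{Exc}(n,L,Q)\ge\tfrac1{600}\sqrt L\,Q^{-1/(n-1)}-\tfrac12.$$

*There is a constant $C$ such that, for $1\le L\le e^n$ and $Q\ge C^n$,*

$$\mathrm{Exc}(n,L,Q)=O(\sqrt L\,Q^{-1/n}+\ln n).$$

When $L\le e^n$ and $Q\le L^{n/2}$, the two powers of $Q$ differ by a factor of at most $e$.

*Proof.* For the lower bound, put $K=\lfloor nL\rfloor$ and $L'=K/n\ge L/2$. Let $\Delta=\sqrt{L'}\,Q^{-1/(n-1)}/200$. We may assume $\Delta\ge1$, and then $\Delta\le L'/2$.

Answer queries as if the game lasted exactly $K$ rounds, and always choose a heaviest expert. The Player pays at least $L'$. Let $D$ be the downward closure of the accepted queries and the state after $K-1$ rounds. It is consistent with this play. It is generated by at most $2Q$ states, each with coordinate sum less than $K$.

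Let $U_k$ be the uniform walk after $k$ steps, where $K-n\Delta\le k<K$. Each generating state lies above at most

$$\binom{\lfloor n\Delta\rfloor+n-1}{n-1}\le(3e\Delta)^{n-1}$$

states of sum $k$. The law of $U_k$ is that of $n$ independent Poisson variables of mean $k/n$, conditioned on having sum $k$. Each has atoms of size at most $(k/n)^{-1/2}$, and the conditioning event has probability at least $1/(e\sqrt k)$. So every atom of $U_k$ has size at most

$$e\sqrt n\,(k/n)^{-(n-1)/2}\le\big(4\sqrt{2/L'}\big)^{n-1}.$$

Hence $\Pr(U_k\in D)\le2Q(47\Delta/\sqrt{L'})^{n-1}\le1/2$. The lower bound follows from

$$V(D)=\frac1n\sum_{k<K}\Pr(U_k\in D)\le L'-\frac{\Delta-1}2.$$

For the upper bound, put $d^*=\lceil(\sqrt L+6A)^2\rceil$. Lemma 2.3 gives $d^*\mathbf 1\notin D$. Let $T=\lceil2(d^*+\ln n)\rceil=O(L+\ln n)$. Let $\Gamma$ be the set of states within $\ell_1$-distance $5n\sqrt T$ of some $k\mathbf 1$ with $k\in\{0,\dots,T\}$.

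For an integer $h\ge1$, query $h\lfloor\mathbf s/h\rfloor$ for every $\mathbf s\in\Gamma$. The corresponding grid cells lie in $T+1$ balls of $\ell_1$-radius $n(5\sqrt T+h)$. Comparing volumes, the number of distinct queries is at most

$$(T+1)\big(2e(1+5\sqrt T/h)\big)^n\le\big(C_4(1+\sqrt T/h)\big)^n.$$

This is at most $Q$ if $Q\ge(2C_4)^n$ and $h=\lceil2C_4\sqrt T\,Q^{-1/n}\rceil$.

Let $D^+\supseteq D$ consist of the states that lie above neither a rejected query nor $d^*\mathbf 1$. The Player follows the minimax strategy for $D^+$. By Chernoff's bound, the time $\eta_k$ needed for all coordinates to gain $k$ satisfies $\Pr(\eta_k>t)\le ne^{k-t/2}$. For $t\le T$ we have $\mathbb E\exp(|N_i(t)-t|/\sqrt T)\le2e$, so

$$\Pr(N(t)\notin\Gamma)\le(2e)^ne^{-4n}\le e^{-2n}.$$

If $N(t)\in\Gamma$ and $N(t)\ge N(\tau)+h\mathbf 1$, then the rounding of $N(t)$ was rejected, and $N(t)\notin D^+$. Integrating over $t$ gives

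$$V(D^+)\le V(D)+\mathbb E\eta_h+Te^{-2n}+\int_T^\infty ne^{d^*-t/2}\,dt=V(D)+O(h+\ln n).\qquad\square$$

## 4 Applications

These results limit several natural improvements of the playout algorithm.

1. **Using few random bits.** Suppose that a Player uses $b$ random bits in total and makes $Q$ queries. Running all seeds and averaging the distributions gives a deterministic Player with $2^bQ$ queries, a standard reduction (see [9]). His payment on each fixed sequence equals the original expected payment. So our lower bounds hold with $2^bQ$ in place of $Q$, even against an oblivious Adversary. If $Q$ and $L$ are polynomial in $n$ and $L/\ln n\to\infty$, then $n^{o(1)}$ bits leave an excess of at least $(2-o(1))\sqrt{L\ln n}$. An excess of at most $1$ requires
$$b+\log_2Q\ge(n-1)\log_2(\sqrt L/900).$$

2. **Settling for a constant ratio.** The list in the candle game has at most $Q+1$ sets, each of size at least $n/2$. Each set stays lit until time $t$ with probability at most $e^{-nt/2}$. Hence
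$$V\le\int_0^\infty\min\big(1,(Q+1)e^{-nt/2}\big)\,dt=\frac{2(1+\ln(Q+1))}n.$$
The Player pays at least $1/2$. So a deterministic Player who stays within a constant factor of the value on every budget needs $2^{\Omega(n)}$ queries.

3. **Computing the playout distribution.** Suppose that a deterministic routine returns a distribution within $1/(2n)$ of $\mathbf w(\mathbf s)$ in every coordinate. Using it for the $n/2$ rounds of the candle game costs at most $V+1/4$. By the preceding bound, the routine needs $2^{\Omega(n)}$ queries in the worst case.

## 5 Open problems

Our lower bounds treat one random bit as a doubling of the number of queries. We do not know whether the converse holds. Can a Player with $n^\theta$ random bits and polynomially many queries attain the curve of Corollary 3.1, preferably in polynomial time?

When $\ln Q$ is proportional to $n$, our bounds give the order $\sqrt L$ but not its coefficient. It also remains to find the sharp trade-off for other inverse-nonnegative matrices, where the coordinates of the walk move at different rates.

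## References

[1] J. Abernethy, M. K. Warmuth, and J. Yellin. Optimal strategies from random walks. In *COLT*, 2008.

[2] J. Abernethy and M. K. Warmuth. Repeated games against budgeted adversaries. Manuscript, to which our numbering refers. A version appeared in *NIPS*, 2010.

[3] D. J. Aldous. Weak concentration for first passage percolation times on graphs and general increasing set-valued processes. arXiv:1604.06418, 2016.

[4] K. Chaudhuri, Y. Freund, and D. Hsu. A parameter-free hedging algorithm. In *NIPS*, 2009.

[5] X. Deng and C. H. Papadimitriou. On the complexity of cooperative solution concepts. *Math. Oper. Res.*, 19(2):257–266, 1994.

[6] G. Elekes. A geometric inequality and the complexity of computing volume. *Discrete Comput. Geom.*, 1:289–292, 1986.

[7] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55(1):119–139, 1997.

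[8] S. Hart and N. Nisan. The query complexity of correlated equilibria. arXiv:1305.4874, 2013.

[9] S. Heinrich. Lower bounds for the number of random bits in Monte Carlo algorithms. arXiv:2012.12774, 2020.

[10] A. Hinrichs, E. Novak, and H. Woźniakowski. The curse of dimensionality for monotone and convex functions of many variables. arXiv:1011.3680, 2010.

[11] P. Hubáček, M. Naor, and J. Ullman. When can limited randomness be used in repeated games? arXiv:1507.01191, 2015.

[12] A. Papageorgiou. Integration of monotone functions of several variables. *J. Complexity*, 9:252–268, 1993.

[13] A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. In *NIPS*, 2012.

[14] A. A. Serov and A. M. Zubkov. A full proof of universal inequalities for the distribution function of the binomial law. arXiv:1207.3838, 2012.
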